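\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\KS}{K_{\mathcal S}}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{Space--Time Information Exchange from a Single Test:\\
A Short Proof of the General Exchange Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few sensors read over time can sometimes do the work of many sensors read
once. For a finite-dimensional state and a nondecreasing, convergent sequence
of temporal information operators, the general exchange theorem of Reza and
Faraji describes when this happens. It has five parts: a formula for the
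substitution factor, a rank requirement, an information ceiling, a
finite-history guarantee, and a total information budget. This note derives
all five, at full strength, from one scalar test. The rank, ceiling, and budget
conditions become the same inequality evaluated at three matrices. The original
proof is already short and elementary, so the simplification is modest: it
reduces the number of separate arguments, while the underlying estimates remain
the same. Under the same hypotheses, a fourth test matrix decides whether a
finite history suffices when the limiting information meets the required level
with zero margin.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many physical systems, an additional sensor is costly while an additional
time sample is nearly free. Because the dynamics carry distant parts of the
state past the available sensors, a long record from a small array may
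constrain the state as tightly as a snapshot from a large one.

Several established theories bear on this trade-off. Dynamical sampling
characterizes the sensing vectors whose iterates form a frame
\cite{Aldroubi2017}, a problem that corresponds to observability in control
theory \cite{DiazMartin2020}. In statistics, Hansen and Torgersen showed that
linear normal experiments with known variance are compared by the
positive-semidefinite order of their information matrices \cite{Hansen1974}.
Optimal design relates that order to scalar criteria, including weighted traces
\cite{Pukelsheim1993}.

Reza and Faraji \cite{RezaFaraji2026} apply this order to sensing in space and
time. Let $K_L$ be the information operator of a history of length $L$, and let
$\KS$ be that of a spatial reference array. For a prescribed fraction
$\alpha\in(0,1]$, \emph{exchange holds at length $L$} if
\begin{equation}
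K_L\succeq\alpha\KS.
\label{eq:exchange}
\end{equation}
Their main result \cite[Theorem~3]{RezaFaraji2026} makes five assertions about
Eq.~\ref{eq:exchange} when $K_L$ increases to a finite limit. Their proof, the
only one known to us, treats the assertions one at a time. Its three necessary
conditions appear to be of different kinds: one counts dimensions, one concerns
a single direction, and one concerns total information. This suggests the
following question:

\emph{Can the five assertions be read from one scalar inequality?}

They can, once information is summed over a finite family of directions. The
three necessary conditions then correspond to three families: the directions
that the history misses, a single direction, and the coordinate directions.

The contributions are twofold: \textbf{(i)} a self-contained proof of the full
exchange theorem from this one test; and \textbf{(ii)} under the same
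hypotheses, a necessary and sufficient condition for a finite exchange length
that includes the case of zero limiting margin. The first does not depend on
the second.

The ingredients are classical. The test is the elementary fact behind Fej\'er's
trace characterization of positive-semidefinite matrices; see
\cite[Chapter~7]{HornJohnson2013} and, for its role in design,
\cite{Pukelsheim1993}. The passage from domination to an inclusion of kernels
or ranges is familiar from Douglas's lemma \cite{Douglas1966}. Neither result
is invoked below, and no lemma of \cite{RezaFaraji2026} is used.

\section{Mathematical background}
\label{sec:background}

This section recalls the definitions of \cite{RezaFaraji2026} and adds one
piece of notation.

\paragraph{Information operators.}
Let the state $X\in\mathbb R^r$, with mean $\mu$ and covariance $P\succ0$, be
jointly Gaussian with $n$ scalar measurements $Y\in\mathbb R^n$. Put
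$W=P^{-1/2}(X-\mu)$, $\Sigma=\Cov(Y)$, and
$\Gamma=\Cov(Y,W)\in\mathbb R^{n\times r}$. Gaussian conditioning gives
$\Pi:=\Cov(W\mid Y)=I-\Gamma^\T\Sigma^{+}\Gamma$, where $\Sigma^{+}$ is the
pseudoinverse. As in \cite{RezaFaraji2026}, it is assumed that $\Pi\succ0$. The
information operator is $K:=\Pi^{-1}-I\succeq0$. Since
$K=\Pi^{-1}\Gamma^\T\Sigma^{+}\Gamma$ and $\Gamma$ has $n$ rows,
\begin{equation}
\rank K\leq n.
\label{eq:count}
\end{equation}
The measurement model plays no further role.

\paragraph{Substitution factor and exchange length.}
For symmetric matrices, $K\succeq K'$ means that $x^\T Kx\geq x^\T K'x$ for all
$x$. The substitution factor and the exchange length are
\begin{equation}
\alpha_L=\sup\{\beta\geq0:K_L\succeq\beta\KS\},
\qquad
L_\alpha=\inf\{L:K_L\succeq\alpha\KS\}.
\label{eq:definitions}
\end{equation}
An infimum over the empty set is $+\infty$.

\paragraph{Information along a family of directions.}
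For a symmetric $r\times r$ matrix $K$ and a \emph{test matrix} $Z$ with
columns $z_1,\ldots,z_p\in\mathbb R^r$, write
\begin{equation}
K[Z]:=\sum_{j=1}^{p}z_j^\T Kz_j=\tr(Z^\T KZ).
\label{eq:bracket}
\end{equation}
Thus $K[x]=x^\T Kx$ for a vector $x$, and $K[I]=\tr K$. If $K\succeq0$, then
$K[Z]=\lVert K^{1/2}Z\rVert_F^2$.

\section{General space--time exchange theorem}
\label{sec:general}

The following statement has the same hypotheses and conclusions as
\cite[Theorem~3]{RezaFaraji2026}.

\begin{theorem}[General exchange theorem of Reza and Faraji]
\label{thm:exchange}
Let $\KS$ and $K_L$ be positive-semidefinite $r\times r$ matrices, with $K_L$
nondecreasing in $L$ and convergent in operator norm to $K_\infty$. Let
$\alpha\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{\textup{Substitution factor.}}
For every $L$,
\begin{equation}
\alpha_L=\inf_{x:\,x^\T\KS x>0}\frac{x^\T K_Lx}{x^\T\KS x},
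\label{eq:rayleigh}
\end{equation}
both sides being $+\infty$ when $\KS=0$. Moreover, $L_\alpha$ is finite if and
only if some finite $L$ has $\alpha_L\geq\alpha$.

\item \textbf{\textup{Rank and measurement count.}}
Exchange at length $L$ implies $\rank K_L\geq\rank\KS$. If $K_L$ comes from
$mL$ scalar measurements, it also implies $mL\geq\rank\KS$.

\item \textbf{\textup{Information ceiling.}}
If $v^\T K_\infty v<\alpha\,v^\T\KS v$ for some vector $v$, then
$L_\alpha=\infty$.

\item \textbf{\textup{Sufficient history.}}
Let $K_\infty-\alpha\KS\succeq\gamma I$ with $\gamma>0$, and let
$\lVert K_\infty-K_L\rVert_2\leq\phi(L)$ with $\phi(L)\downarrow0$. Then
exchange holds at every length $L$ for which $\phi(L)\leq\gamma$.

\item \textbf{\textup{Information budget.}}
Let $K_L=\sum_{k=1}^{L}\Delta K_k$, where $\Delta K_k\succeq0$ and
$\tr\Delta K_k\leq\tau$ for some $\tau>0$. Then exchange at length $L$ implies
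$L\geq\alpha\tr(\KS)/\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing the definition of $\succeq$ over columns gives, for $\beta\geq0$,
\begin{equation}
K_L\succeq\beta\KS
\quad\Longleftrightarrow\quad
\beta\KS[Z]\leq K_L[Z]\ \text{ for all }Z,
\label{eq:test}
\end{equation}
and single columns $x$ suffice. Those with $\KS[x]=0$ pass because
$K_L\succeq0$. For the others, division shows that the admissible $\beta$ are
exactly those not exceeding the infimum in Eq.~\ref{eq:rayleigh}. This is (i).

Let exchange hold at length $L$, and let $N$ be the orthogonal projector onto
$\ker K_L$. Under the hypotheses of the respective parts,
\begin{equation}
\alpha\KS[Z]\leq K_L[Z]\leq
\left\{
\begin{array}{lll}
0, & Z=N, & \text{as }K_LN=0,\\[2pt]
K_\infty[v], & Z=v, & \text{as }K_L[v]\uparrow K_\infty[v],\\[2pt]
L\tau, & Z=I, & \text{as }K_L[I]=\sum_k\tr\Delta K_k.
\end{array}
\right.
\label{eq:three}
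\end{equation}
The last two rows give (iii) and (v). The first says that $\KS^{1/2}N=0$, so
$\rank\KS\leq r-\rank N=\rank K_L$; with Eq.~\ref{eq:count}, this is (ii).

In (iv), every unit vector $x$ passes the test, since
\[
\alpha\KS[x]\leq K_\infty[x]-\gamma
\leq K_\infty[x]-\lVert K_\infty-K_L\rVert_2\leq K_L[x].
\qedhere
\]
\end{proof}

Equation~\ref{eq:three} gives the three necessary conditions a common meaning,
summarized in Table~\ref{tab:tests}. On each family of directions, the
reference demands the amount $\alpha\KS[Z]$, and the history has a limited
supply. The rank condition is the case in which the supply is zero.

\begin{table}[ht]
\centering
\caption{The necessary conditions as instances of one inequality.}
\label{tab:tests}
\begin{tabular}{@{}llll@{}}
\toprule
Part & Argument in \cite{RezaFaraji2026} & Directions tested here & Supply bound\\
\midrule
(ii) & Kernel inclusion, vector by vector & All unobserved directions & $0$\\
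(iii) & Contradiction with the limit & One direction & $K_\infty[v]$\\
(v) & Traces of the operator inequality & All coordinate directions & $L\tau$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with the original proof.}
The argument for (i) is that of \cite{RezaFaraji2026}, with several columns
allowed in place of one. With that change, the three separate arguments in
Table~\ref{tab:tests} reduce to substitutions in the inequality already written
down for (i). For (iv), a scalar chain takes the place of the operator
decomposition in \cite{RezaFaraji2026}. Each individual estimate has a
counterpart in the original proof, and no new estimate is claimed for
Theorem~\ref{thm:exchange}.

\section{Application to exchange at zero limiting margin}
\label{sec:boundary}

Write $\Delta_\infty=K_\infty-\alpha\KS$. Part (iii) excludes exchange when
$\lambda_{\min}(\Delta_\infty)<0$, and part (iv) guarantees it when
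$\lambda_{\min}(\Delta_\infty)>0$. Neither part applies when this eigenvalue is
zero. Reza and Faraji resolve that case for simultaneously diagonalizable
dissipative systems \cite[Theorem~6]{RezaFaraji2026}. One further test matrix
resolves it without simultaneous diagonalization.

\begin{theorem}[Exact attainability criterion]
\label{thm:boundary}
Let $\KS$, $K_L\uparrow K_\infty$, and $\alpha$ be as in
Theorem~\ref{thm:exchange}, and let $N_0$ be the orthogonal projector onto
$\ker\Delta_\infty$. Then $L_\alpha<\infty$ if and only if
\begin{equation}
\Delta_\infty\succeq0
\qquad\text{and}\qquad
K_{L_0}[N_0]\geq\alpha\KS[N_0]\ \text{ for some finite }L_0.
\label{eq:boundary}
\end{equation}
In that case, let $\gamma$ be the smallest positive eigenvalue of
$\Delta_\infty$, or any positive number if $\Delta_\infty=0$. Exchange then
holds at every $L\geq L_0$ with $\lVert K_\infty-K_L\rVert_2\leq\gamma$.
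\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:exchange}(iii) and from
Eq.~\ref{eq:test} with $Z=N_0$.

For sufficiency, take $L$ as in the last sentence of the statement; convergence
ensures that one exists. The matrix $E=K_\infty-K_L$ is positive semidefinite,
and
\[
\lVert E^{1/2}N_0\rVert_F^2=E[N_0]
\leq K_\infty[N_0]-K_{L_0}[N_0]\leq\Delta_\infty[N_0]=0.
\]
Hence $EN_0=0$ and, by symmetry, $N_0E=0$. It follows that
\[
E=(I-N_0)E(I-N_0)\preceq\gamma(I-N_0)\preceq\Delta_\infty,
\]
which rearranges to Eq.~\ref{eq:exchange}.
\end{proof}

Thus the history must reach its limiting information in finite time along the
directions with no margin. Along the remaining directions, it need only come
close to the limit.

\paragraph{Two histories with the same ceiling and convergence rate.}
Take $r=2$, $\alpha=1$, and, for $L\geq1$,
\[
\KS=\begin{bmatrix}3&1\\1&3\end{bmatrix},
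\qquad
K_L=\KS+e_1e_1^\T-2^{2-L}uu^\T,
\qquad
u\in\{e_1,e_2\}.
\]
Both sequences are positive definite and nondecreasing. They share the limit
$K_\infty=\KS+e_1e_1^\T$, which does not commute with $\KS$, and the error
$\lVert K_\infty-K_L\rVert_2=2^{2-L}$. Here $N_0=e_2e_2^\T$ and $\gamma=1$.
For $u=e_1$, Eq.~\ref{eq:boundary} holds with $L_0=1$, so exchange holds for
all $L\geq2$. For $u=e_2$, one has $K_L[N_0]=3-2^{2-L}<3=\KS[N_0]$ for every
$L$, so $L_\alpha=\infty$. The ceiling and the convergence rate alone therefore
cannot decide the zero-margin case.

\section{Conclusion}
\label{sec:conclusion}

For finite-dimensional information operators that increase to a limit, the
general exchange theorem follows from the single comparison of $\beta\KS[Z]$
with $K_L[Z]$. Single directions give the substitution factor, the ceiling, and
the sufficient history length. The projector onto the unobserved subspace gives
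the rank condition, and the identity gives the information budget. This is a
modest simplification of a proof that was already elementary. It also
identifies the remaining check at zero margin, where the projector onto the
kernel of $K_\infty-\alpha\KS$ determines whether a finite history suffices.

\begin{thebibliography}{9}

\bibitem{Aldroubi2017}
A.~Aldroubi, C.~Cabrelli, U.~Molter, and S.~Tang.
Dynamical sampling.
\emph{Applied and Computational Harmonic Analysis}, 42(3):378--401, 2017.
arXiv:1409.8333.

\bibitem{DiazMartin2020}
R.~D\'iaz Mart\'in, I.~Medri, and U.~Molter.
Dynamical sampling: a view from control theory.
arXiv:2003.01488, 2020.

\bibitem{Hansen1974}
O.~H. Hansen and E.~N. Torgersen.
Comparison of linear normal experiments.
\emph{Annals of Statistics}, 2(2):367--373, 1974.

\bibitem{Pukelsheim1993}
F.~Pukelsheim.
\emph{Optimal Design of Experiments}.
Wiley, 1993.

\bibitem{RezaFaraji2026}
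M.~Reza and F.~Faraji.
Space--time information interchangeability in dynamical systems: conditions and
bounds for replacing spatial sensors with temporal histories.
arXiv:2608.07728, 2026.

\bibitem{HornJohnson2013}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}, second edition.
Cambridge University Press, 2013.

\bibitem{Douglas1966}
R.~G. Douglas.
On majorization, factorization, and range inclusion of operators on Hilbert
space.
\emph{Proceedings of the American Mathematical Society}, 17(2):413--415, 1966.

\end{thebibliography}

\end{document}
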